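# DENOMINATORS AND DETERMINANTS IN THE BOX-CONSTRAINED INTERSECTION OF TWO CROSSING SUBMODULAR FLOW SYSTEMS

Claude

*Autonomous unpublished manuscript*

Say that two subsets $U,W$ of a finite set $V$ *overlap* if $U\cap W\neq\emptyset$ and $U\cup W\ne V$. A family $\mathcal C\subseteq 2^V$ is *crossing* if it contains the union and the intersection of any two overlapping members. A function $f$ on $\mathcal C$ is *crossing submodular* if $f(U\cap W)+f(U\cup W)\le f(U)+f(W)$ for every such pair. Given a weakly connected digraph $D=(V,A)$, crossing submodular functions $f_i:\mathcal C_i\to\mathbb Z$ and vectors $\ell,u\in\mathbb Z^A$, consider the system

$$
\begin{aligned}
y(\delta^+(U))-y(\delta^-(U))&\le f_i(U), &&\forall U\in\mathcal C_i,\ i=1,2,\\
\ell_e\le y_e&\le u_e, &&\forall e\in A.
\end{aligned}\tag{1}
$$

The *denominator* of a rational vector $y$ is the least positive integer $q$ such that $qy$ is integral. Let $q_m$ be the largest denominator, over all systems (1), of an extreme point with at most $m$ non-integral coordinates.

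Abdi, Cornuéjols and Zambelli [1] showed that (1) is totally dual integral when the box constraints are omitted. Abdi conjectured that it remains half-integral when they are present. This was refuted in [8] by an example that gives the following:

**Theorem 1** (Goemans and Pan, [8])**.** *We have $q_3\ge3$.*

Call a $\{0,\pm1\}$-matrix an *incidence submatrix* if no row contains two equal nonzero entries. The construction in [8] turns a nonsingular concatenation $[M_1\,|\,M_2]$ of two incidence submatrices into an instance of (1). Let $\Delta_m$ be the maximum of $|\det[M_1\,|\,M_2]|$ over all $m\times m$ concatenations. Either block may be empty, and $\Delta_0=1$. Bu and Pan compared $\Delta_m$ with the number $\tau(G)$ of spanning trees of a planar graph $G$:

**Theorem 2** (Bu and Pan, 2025, [4])**.** *Every connected planar multigraph $G$ with $m$ edges satisfies $\tau(G)\le\Delta_m\le1.8393^m$.*

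**Conjecture 3** (Bu and Pan, [4])**.** *For every $m$, some planar multigraph with $m$ edges has $\Delta_m$ spanning trees.*

Large square grids with $m$ edges have $(\beta+o(1))^m$ spanning trees [5], where

$$\beta=\exp\Big(\frac2\pi\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\Big)=1.7916\ldots.$$

For planar graphs, the base $1.8393$ goes back to Stoimenow [10], and Kenyon conjectured that $\beta$ is the correct base (see [6, Conjecture 2.3]). We know of no upper bound on $\Delta_m$ with a smaller base than that of Theorem 2.

This note removes more than half of the gap between these two bases, with no planarity assumption. It also shows that the base $\beta$ is attained by denominators as well as by determinants.

**Theorem 4.** *For every $m$, we have $\Delta_m\le1.815^m$.*

**Theorem 5.** *For every $m$, we have $q_m\le\Delta_m$. Moreover, as $m\to\infty$,*

$$(1.7916\ldots-o(1))^m\le q_m\le1.815^m .$$

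*The lower bound holds even if $\ell=\mathbf 0$, $u=\mathbf 1$ and each $\mathcal C_i$ consists of pairwise disjoint sets.*

Thus Theorem 1 can be strengthened exponentially, and the best possible base is determined to within $1.4\%$. We do not determine it exactly, and we do not settle Conjecture 3.

We first restate Theorem 4 in terms of graphs. A *pair* of size $m$ consists of two digraphs $G_1,G_2$ with a common set of $m$ edges and disjoint nonempty vertex sets $V_1,V_2$, where $|V_1|+|V_2|=m+2$. Degrees, cycles, connectivity and simplicity refer to the underlying undirected graphs. For $v\in V_i$, let $d_v$ be its degree and $s_v\in\mathbb Z^m$ its column in the edge-vertex incidence matrix of $G_i$.

Delete one column from each incidence matrix to obtain $M_1$ and $M_2$, and put $\det(G_1,G_2)=|\det[M_1\,|\,M_2]|$. The columns of an incidence matrix sum to zero, so this number does not depend on which columns are deleted. It vanishes unless both graphs are connected. Every square concatenation arises from a pair, with zero rows of a block corresponding to loops. Hence $\Delta_m$ is the maximum of $\det(G_1,G_2)$ over pairs of size $m$.

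Call a pair *reduced* if both graphs are connected, simple and of minimum degree at least $3$. Our first lemma uses deletion and contraction, as in [4, 10].

**Lemma 6.** *If a pair of size $m\ge2$ is not reduced, then $\det(G_1,G_2)\le\Delta_{m-1}+\Delta_{m-2}$.*

*Proof.* We may assume that both graphs are connected. Split the row of an edge $e$ into its two blocks. Linearity of the determinant gives

$$\det(G_1,G_2)\le\det(G_1/e,\,G_2\setminus e)+\det(G_1\setminus e,\,G_2/e),$$

where a term that contracts a loop is omitted. If $e$ is a loop or a pendant edge of either graph, then at most one term is nonzero, so $\det(G_1,G_2)\le\Delta_{m-1}$. Otherwise, choose $e$ parallel to another edge or incident to a vertex of degree $2$. One of the two smaller pairs then has a loop or a pendant edge, and it contributes at most $\Delta_{m-2}$. □

Call $v\in V_i$ *closed* if $s_v\cdot s_w=0$ for all $w\in V_{3-i}$, and *open* otherwise.

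If $v$ is closed, then $s_v$ is a circulation in $G_{3-i}$. In a reduced pair, the edges at a closed vertex of degree at most $5$ therefore form a single cycle of $G_{3-i}$. Different vertices give different cycles.

If $v$ is open, then the integers $s_v\cdot s_w$ with $w\in V_{3-i}$ sum to zero and are not all zero. We may therefore fix $v',v''\in V_{3-i}$ with $s_v\cdot s_{v'}\ge1$ and $s_v\cdot s_{v''}\le-1$. Note that $v'$ and $v''$ are open too.

**Lemma 7.** *Every reduced pair satisfies*

$$\det(G_1,G_2)^2\le\tau(G_1)\tau(G_2)\exp\Big(-\sum_{v\text{ open}}\frac1{4d_v}\Big(\frac1{d_{v'}+1}+\frac1{d_{v''}+1}\Big)\Big).$$

*Proof.* Let the columns of $U_i$ be an orthonormal basis of the column space of $M_i$. Put $P_i=U_iU_i^{\mathrm T}$ and $Q=U_1^{\mathrm T}U_2$. The eigenvalues of $Q^{\mathrm T}Q$ lie in $[0,1]$, and $\det(M_i^{\mathrm T}M_i)=\tau(G_i)$ by the matrix-tree theorem. Hence

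$$\det(G_1,G_2)^2=\tau(G_1)\tau(G_2)\det(I-Q^{\mathrm T}Q)\le\tau(G_1)\tau(G_2)\,e^{-\operatorname{tr}(P_1P_2)}.$$

By Cauchy–Schwarz, $\sum_{v\in V_2}(s_v\cdot x)^2/(2d_v)\le\|x\|^2$ for all $x\in\mathbb R^m$. Applying this to $P_2x$ shows that $P_2\succeq\sum_{v\in V_2}s_vs_v^{\mathrm T}/(2d_v)$. Thus

$$\operatorname{tr}(P_1P_2)\ge\sum_{v\in V_2}\frac{\|P_1s_v\|^2}{2d_v}.$$

For an open $v\in V_2$, let $a=1/(d_{v'}+1)$, $b=1/(d_{v''}+1)$ and $x=as_{v'}-bs_{v''}$. Then $P_1x=x$ and $x\cdot s_v\ge a+b$. Since $G_1$ is simple,

$$\|x\|^2\le d_{v'}a^2+d_{v''}b^2+2ab\le a+b.$$

It follows that $\|P_1s_v\|^2\ge a+b$. Now exchange the two graphs and average the two lower bounds on $\operatorname{tr}(P_1P_2)$. □

Next we bound $\tau(G)$ in a way that gains from short cycles. A *dart* $vw$ is an ordered pair of adjacent vertices. An *oriented cycle* is a cycle with one of its two directions, viewed as a set of darts. Logarithms are natural. Define

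$$
h(d)=\begin{cases}
\left(1+\frac d8\right)\log\frac d{d+8}+\left(1-\frac d2\right)\log8+\frac{9d}{16}\log9, & 3\le d\le7,\\[3pt]
\log\frac d2+\frac12+\frac d{16}\log\frac{d+1}4, & 8\le d\le30,\\[3pt]
\log d+\frac d{16}(1+\log4), & d>30.
\end{cases}
$$

Identity (4) below is a weighted form of the Ihara–Bass formula [3]; see Watanabe and Fukumizu [11] and Anantharaman [2]. We include its derivation.

**Lemma 8.** *Let $G$ be a connected simple graph with $m$ edges and minimum degree at least $3$, and let $o$ be a vertex of minimum degree. There are numbers $F_{vw}\in(0,\frac12]$, one for each dart, such that*

$$\frac1{F_{vw}}=d_v-\sum_{z\sim v,\ z\ne w}F_{zv}\qquad\text{whenever }v\neq o,\tag{2}$$

*and*

$$\log\tau(G)\le\sum_vh(d_v)-\sum_ZF(Z)+O(\sqrt m).\tag{3}$$

*Here $Z$ ranges over the oriented cycles, $F(Z)=\prod_{vw\in Z}F_{vw}$, and the implied constant is absolute.*

*Proof.* Put $\epsilon_o=1$, and $\epsilon_v=0$ for $v\ne o$. The map that replaces each $F_{vw}$ by

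$$\Big(d_v+\epsilon_v-\sum_{z\sim v,\,z\ne w}F_{zv}\Big)^{-1}$$

is continuous and preserves the cube $[0,\frac12]^{2m}$. Let $F$ be a fixed point. It is positive and satisfies (2). With $C_v=d_v+\epsilon_v-\sum_{z\sim v}F_{zv}$, we have

$$F_{vw}=\frac1{C_v+F_{wv}},\qquad 1-F_{vw}F_{wv}=C_vF_{vw}=\frac{C_v}{C_v+F_{wv}}.$$

Define matrices $S,T,J$ by $S_{zv,\,v}=1$, $T_{v,\,vw}=F_{vw}$ and $J_{zv,\,vz}=F_{vz}$, with all other entries zero. Then $B=ST-J$ is a nonnegative matrix indexed by darts. Its nonzero entries are $B_{zv,\,vw}=F_{vw}$ for $w\ne z$.

The matrix $I+J$ has one $2\times2$ block for each edge. Inverting these blocks shows that row $v$ of $I-T(I+J)^{-1}S$ has entry $-1/C_v$ at each neighbor of $v$, and diagonal entry

$$1+\sum_{w\sim v}\frac{F_{wv}}{C_v}=\frac{d_v+\epsilon_v}{C_v}.$$

Multiplying each row $v$ by $C_v$ gives the Laplacian of $G$ with $1$ added in position $(o,o)$, which has determinant $\tau(G)$. Since $\det(I-B)=\det(I+J)\det(I-T(I+J)^{-1}S)$, we obtain

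$$\tau(G)=\det(I-B)\prod_v\Big(C_v\prod_{w\sim v}\Big(1+\frac{F_{wv}}{C_v}\Big)^{1/2}\Big).\tag{4}$$

The positive row vector $\pi_{vw}=1-F_{vw}$ satisfies $(\pi B)_{vw}=\pi_{vw}-\epsilon_vF_{vw}$, so $B$ has spectral radius at most $1$. By (4), $1$ is not an eigenvalue of $B$. The Perron–Frobenius theorem now shows that the spectral radius is less than $1$. Therefore

$$-\log\det(I-B)=\sum_{j\ge1}\frac{\operatorname{tr}B^j}{j}\ge\sum_ZF(Z).$$

It remains to bound the product in (4). Let $\varphi(x)=\frac1{16}\log x$ for $x\ge\frac18$, and extend $\varphi$ to $[0,\frac18]$ by its tangent line, which has slope $\frac12$. Then $\varphi$ is concave and increasing, $\varphi(x)\ge\frac1{16}\log x$, and $\varphi(\frac12)-\varphi(0)=(1+\log4)/16$. Put

$$\Phi_v=\log C_v+\sum_{w\sim v}\Big(\frac12\log\Big(1+\frac{F_{wv}}{C_v}\Big)+\varphi(F_{wv})-\varphi(F_{vw})\Big).$$

The $\varphi$-terms cancel in $\sum_v\Phi_v$, so this sum is the logarithm of the product in (4). Since $G$ is simple, $d_o\le\sqrt{2m}$, and so $\Phi_o=O(\sqrt m)$. We claim that $\Phi_v\le h(d_v)$ for $v\ne o$.

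Write $d=d_v$, and let $x\le\frac12$ be the mean of the $d$ numbers $F_{wv}$. Then $C_v=d(1-x)$, and

$$\Phi_v\le\log d+\log(1-x)+\frac{x}{2(1-x)}+\frac d{16}(1+\log4)\le\log d+\frac d{16}(1+\log4).$$

This proves the claim for $d>30$. For smaller $d$, use $-\varphi(F_{vw})\le\frac1{16}\log(C_v+F_{wv})$ and then Jensen's inequality to get

$$\Phi_v\le H(x):=\Big(1-\frac d2\Big)\log\big(d(1-x)\big)+\frac{9d}{16}\log\big(d-(d-1)x\big)+d\varphi(x).$$

On $[0,\frac18]$, we have $H'(x)\ge\frac d2-\frac{1+d/16}{1-x}\ge\frac{3d-8}7>0$. On $[\frac18,\frac12]$, we have

$$H'(x)=\frac{\big(d-(d+8)x\big)\big(d-2(d-1)x\big)}{16x(1-x)\big(d-(d-1)x\big)}.$$

So the maximum of $H$ on $[0,\frac12]$ is attained at $\min\{\frac d{d+8},\frac12\}$. For $d\le7$, it equals $h(d)$. For $8\le d\le30$, it equals

$$\log\frac d2+\frac d2\log\Big(1+\frac1d\Big)+\frac d{16}\log\frac{d+1}4\le h(d).\qquad\square$$

*Proof of Theorem 4.* Let $\gamma=1.815$, and suppose that the theorem fails. Direct sums show that $\Delta_{m+n}\ge\Delta_m\Delta_n$, so the sequence $\Delta_m\gamma^{-m}$ is unbounded. Hence there are arbitrarily large $m$ at which it exceeds all its earlier terms. For such an $m$,

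$$\Delta_m>\gamma^m\qquad\text{and}\qquad\Delta_{m-1}+\Delta_{m-2}\le(\gamma^{-1}+\gamma^{-2})\Delta_m<\Delta_m .$$

By Lemma 6, a pair $(G_1,G_2)$ attaining $\Delta_m$ is reduced. We will show that

$$2\log\det(G_1,G_2)\le1.1921\,m+O(\sqrt m).\tag{5}$$

This is a contradiction for large $m$, because $2\log\gamma=1.19217\ldots$.

Apply Lemma 8 to both graphs. From now on, sums range over the vertices or darts of both. Define the *saving* $\sigma_v$ of a vertex $v$ as follows.

- If $v$ is open, $\sigma_v$ is its term in the sum of Lemma 7.
- If $v$ is closed and $d_v\le5$, then $\sigma_v$ is the sum of $F(Z)$ over the two orientations $Z$ of its cycle.
- Otherwise, $\sigma_v=0$.

Lemmas 7 and 8 give

$$2\log\det(G_1,G_2)\le\sum_v\big(h(d_v)-\sigma_v\big)+O(\sqrt m).\tag{6}$$

Savings may be small near vertices of high degree, and we charge the shortfall to those vertices. Put

$$\eta_v=\begin{cases}\frac85-\frac8{d_v+1}&\text{if }v\text{ is open and }d_v\ge5,\\0&\text{otherwise,}\end{cases}$$

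and for each dart put

$$\xi_{vw}=\min\big\{2,\ \max\{0,-\log(3F_{vw})\}\big\},\qquad c_{vw}=\max\{\xi_{vw},\eta_v\}.$$

Let $t_v$ be given by the table at the end of the proof if $d_v\le5$, and let $t_v=0$ otherwise. For $v\in V_i$, let $A_v$ be the set of the $2d_v$ darts of $G_{3-i}$ whose edges are incident to $v$ in $G_i$. We claim that

$$\sigma_v\ge t_v-\frac1{96}\sum_{a\in A_v}c_a.\tag{7}$$

This is clear if $d_v\ge6$, so let $d=d_v\le5$.

If $v$ is open, then $v'$ and $v''$ are open, and so

$$\sigma_v\ge\frac1{4d}\Big(\frac25-\frac{\eta_{v'}+\eta_{v''}}8\Big)\ge\frac1{10d}-\frac{\eta_{v'}+\eta_{v''}}{96}.$$

The set $A_v$ contains a dart leaving $v'$ and a dart leaving $v''$, and $t_v\le1/(10d)$. This gives (7).

If $v$ is closed, let $Z$ be either orientation of its cycle, and let $Y=\sum_{a\in Z}\xi_a$. It suffices to show that $F(Z)\ge t_v/2-Y/96$. If $Y\ge2$, the right side is negative. Otherwise $F(Z)\ge3^{-d}e^{-Y}$. For $d=5$, this is at least $(1-Y)/243$, which suffices since $t_v\le2/243$. For $d\in\{3,4\}$, the inequality $e^x\ge1+x$ gives

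$$3^{-d}e^{-Y}\ge\frac1{96}\Big(1+\log\frac{96}{3^d}-Y\Big).$$

The number $\frac1{48}(1+\log(96/3^d))$ is $0.0472\ldots$ for $d=3$ and $0.02437\ldots$ for $d=4$. In both cases it exceeds $t_v$, which proves (7).

Each dart lies in exactly two of the sets $A_v$. Therefore

$$\sum_v\sigma_v\ge\sum_vt_v-\frac1{48}\sum_ac_a.\tag{8}$$

To bound the last sum, let $g(3)=g(4)=0$ and

$$g(d)=\min\Big\{2,\ \log\frac{d-1}3-\frac{d-4}{3(d-1)}\Big\}\ge0\qquad\text{for }d\ge5.$$

Consider a dart $vw$ at which (2) holds. Let $d=d_v$, and let $\bar\xi_{vw}$ be the mean of $\xi_{zv}$ over the neighbors $z\ne w$ of $v$. Since $3F_a\ge1-\xi_a$ for every dart $a$, equation (2) gives

$$\frac1{3F_{vw}}\le\frac{2d+1+(d-1)\bar\xi_{vw}}9.$$

Bound the logarithm of the right side by the tangent to $\log$ at $1$ if $d\le4$, and at $(d-1)/3$ if $d\ge5$. Together with $\xi_{vw}\le2$, this yields

$$\xi_{vw}\le g(d_v)+\tfrac13\bar\xi_{vw},\qquad\text{and hence}\qquad c_{vw}\le\max\{g(d_v),\eta_v\}+\tfrac13\bar\xi_{vw}.\tag{9}$$

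Only $O(\sqrt m)$ darts are exempt from (2), and they satisfy $\xi_a\le c_a\le2$. Also $\sum_a\bar\xi_a=\sum_a\xi_a$. Summing the first inequality in (9) therefore gives

$$\sum_a\xi_a\le\frac32\sum_vd_vg(d_v)+O(\sqrt m).$$

Summing the second then gives

$$\frac1{48}\sum_ac_a\le\sum_vp_v+O(\sqrt m),\qquad\text{where }p_v=\frac{d_v}{48}\Big(\max\{g(d_v),\eta_v\}+\frac{g(d_v)}2\Big).\tag{10}$$

There are $m+2$ vertices, and their degrees sum to $4m$. By (6), (8) and (10), inequality (5) will follow once we check that every vertex satisfies

$$h(d_v)+p_v-t_v\le L(d_v),\qquad\text{where }L(d)=1.1921+0.34(d-4).\tag{11}$$

Let $d=d_v$. If $d>30$, then $p_v\le d/16$, so the left side of (11) is at most $\log d+0.212\,d$. At $d=30$ this is less than $9.77$, while $L(30)=10.0321$. Beyond $30$ it grows more slowly than $L$.

If $8\le d\le30$, put $\lambda=\log\frac{d+1}4$. Then

$$g(d)-\lambda\le\log\frac{4(d-1)}{3(d+1)}-\frac{d-4}{3(d-1)}\le\frac{d-7}{3(d+1)}-\frac{d-4}{3(d-1)}<0.$$

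Also $\eta_v\le\frac85-2e^{-\lambda}\le\lambda$, because $\lambda+2e^{-\lambda}\ge1+\log2$. So $p_v\le d\lambda/32$, and the left side of (11) is at most

$$\log5+\frac{d-10}{10}+\frac12+\frac{3d}{32}\log\frac{d+1}4.$$

This function is convex. At $d=8$ it is less than $2.52<L(8)$, and at $d=30$ it is less than $9.87<L(30)$.

The remaining cases are in the following table, where $h(d_v)$ and $p_v$ are rounded up.

| $d_v$ | $h(d_v)\le$ | $p_v\le$ | $t_v$ | $h(d_v)+p_v-t_v\le$ | $L(d_v)$ |
|---|---|---|---|---|---|
| 3 | 0.8816 | 0 | 0.0333 | 0.8483 | 0.8521 |
| 4 | 1.2164 | 0 | 0.0243 | 1.1921 | 1.1921 |
| 5, closed | 1.5079 | 0.0320 | 0.0082 | 1.5317 | 1.5321 |
| 5, open | 1.5079 | 0.0385 | 0.0200 | 1.5264 | 1.5321 |
| 6 | 1.7740 | 0.0808 | 0 | 1.8548 | 1.8721 |
| 7 | 2.0240 | 0.1259 | 0 | 2.1499 | 2.2121 |

This proves (11), and with it the theorem. □

A large determinant need not give a large denominator. For example, a direct sum of copies of the matrix in [8] only gives denominator $3$. For the lower bound in Theorem 5, we make the Smith normal form have a single nontrivial entry. Simplifying the Smith form by a small additive perturbation is an idea from computer algebra; see Eberly, Giesbrecht and Villard [7]. We need a version that does not decrease the determinant.

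**Lemma 9.** *Fix $k\ge1$ and let $n\to\infty$. Let $R$ be a nonsingular integral $k\times k$ matrix with entries at most $9^n$ in absolute value. There is an integral matrix $X$, with entries at most $e^{o(n)}$ in absolute value, such that $|\det(R+X)|\ge|\det R|$ and $R+X$ has rank at least $k-1$ modulo every prime.*

*Proof.* We use a simple sieve. Suppose that one residue is forbidden modulo each of $w$ primes. By inclusion–exclusion, any $N$ consecutive integers include at least $2^{-w}N-2^w$ allowed ones, and this is positive for $N=4^w+1$.

Suppose instead that a proper subspace of $\mathbb F_p^k$ is forbidden for each of the $w$ primes $p$. Enlarge each subspace to a hyperplane, and choose the coordinates of an integral vector in order. Each prime forbids one residue, at the last coordinate that appears in the equation of its hyperplane. So there is an allowed vector with any prescribed signs and with entries at most $4^w+1$ in absolute value.

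A nonzero integer of absolute value $e^{O(n)}$ has $w=O(n/\log n)$ distinct prime factors, since their product is at least $w!$. For this many primes, $4^w+1=e^{o(n)}$.

We now modify the rows $r_1,\dots,r_{k-1}$ of $R$ in turn. Suppose that $j<k$, that $r_1,\dots,r_{j-1}$ are independent modulo every prime, and that the current matrix has entries $e^{O(n)}$ and determinant $\rho\ne0$. Choose a prime $p_0\nmid\rho$. The sieve gives $z\in\mathbb Z^k$ with entries $e^{o(n)}$ such that

1. $z$ is outside the span of $r_1,\dots,r_{j-1}$ modulo every prime dividing $\rho$;
2. $z$ is outside the span of $r_1,\dots,r_j$ modulo $p_0$;
3. for each $i$, the product of $z_i$, $\rho$ and the $(j,i)$ cofactor is nonnegative.

By the second condition, the rows $r_1,\dots,r_j,z$ have a nonzero minor $\mu$ of order $j+1$, and $|\mu|\le e^{O(n)}$.

Call a residue $t$ modulo a prime $p$ *bad* if $r_j+tz$ is in the span of $r_1,\dots,r_{j-1}$ modulo $p$. If $p\nmid\mu$, there is no bad residue. No prime has two bad residues: otherwise both $r_j$ and $z$ would lie in that span, so $p\mid\rho$, contrary to the first condition. The sieve therefore gives a positive integer $t\le e^{o(n)}$ that is bad for no prime.

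Replace $r_j$ by $r_j+tz$. The first $j$ rows are now independent modulo every prime. By the third condition, the absolute value of the determinant has not decreased. □

*Proof of Theorem 5.* Let $y$ be an extreme point of (1) with exactly $m$ non-integral coordinates. Let $\mathcal T_i\subseteq\mathcal C_i$ consist of the sets whose constraints are tight at $y$. The net outflow $y(\delta^+(U))-y(\delta^-(U))$ is an additive function of $U$ and $f_i$ is crossing submodular, so $\mathcal T_i$ is a crossing family.

Let $\Lambda_i\subseteq\mathbb Z^V$ be the lattice generated by the characteristic vectors $\chi^U$ with $U\in\mathcal T_i\cup\{V\}$. For $U,W\in\mathcal T_i$, the vector $\chi^{U\cap W}$ is zero, or equals $\chi^U+\chi^W-\chi^V$, or is itself a generator. Thus $\Lambda_i$ is closed under coordinatewise products. It is therefore generated by the characteristic vectors of the atoms of the Boolean algebra generated by $\mathcal T_i$.

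These atoms partition $V$. Since the net outflow of $V$ is identically zero, the tight equations of the $i$th system are equivalent to equations that prescribe an integral net outflow for each atom. The coefficient vectors of the new equations are the columns of an incidence submatrix with rows indexed by $A$.

Now fix the integral coordinates of $y$. They include every coordinate at which a box constraint is tight. Since $y$ is extreme, the other $m$ coordinates are determined by $m$ independent equations for atoms. These form a system $[M_1\,|\,M_2]^{\mathrm T}x=b$, where $M_1,M_2$ are incidence submatrices and $b$ is integral. By Cramer's rule, the denominator of $y$ is at most $\Delta_m$. As $\Delta_m$ is nondecreasing, $q_m\le\Delta_m$, and Theorem 4 gives the upper bound.

For the lower bound, fix $k\ge1$ and let $n\to\infty$. Let $G_1$ be the plane grid with $k+1$ rows and $n$ columns of vertices, oriented arbitrarily. Let $G_2$ be its dual, with each dual edge crossing its primal edge from left to right. Form $K=[M_1\,|\,M_2]$ by deleting the columns of the top left vertex and of the outer face. Then $M_1^{\mathrm T}M_2=0$, so, as in [4],

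$$|\det K|=\sqrt{\tau(G_1)\tau(G_2)}=\tau(G_1).$$

View the columns of $K$ as variables and its rows as linear relations. Let $x_1,\dots,x_k$ be the variables of the leftmost vertices, and sweep the grid from left to right. The row of a vertical edge expresses the face on its right in terms of earlier variables. The row of a horizontal edge does the same for its right end. In both cases, the new variable has coefficient $\pm1$ and is a signed sum of at most three earlier ones.

After $2(n-1)$ rounds of such eliminations, only the rows of the $k$ rightmost vertical edges remain. They form a $k\times k$ matrix $R$ in $x_1,\dots,x_k$, with $|\det R|=\tau(G_1)$ and entries at most $9^n$ in absolute value. Take $X$ from Lemma 9.

We realize $X$ by adding $o(n)$ rows and columns to $K$. Suppose that each of $a,a'$ is a variable of the first block or the constant $0$. Add a variable $w$ to the second block, a variable $a''$ to the first block, and the two rows

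$$a-a'-w\qquad\text{and}\qquad a''-w.$$

Both blocks remain incidence submatrices, and eliminating the new variables gives $a''=a-a'$. Addition and doubling can be built from such subtractions.

For each $j\in\{1,\dots,k\}$, choose a first-block variable $a_j$ in the original row of the $j$th rightmost vertical edge, and let $\varepsilon_j=\pm1$ be its coefficient. Using binary expansions, $o(n)$ subtractions produce a new first-block variable equal to $a_j+\varepsilon_j\sum_iX_{ji}x_i$. Substitute it for $a_j$ in that row.

The resulting concatenation $K'=[M_1'\,|\,M_2']$ has order $m=(2k+1)n+o(n)$, and elimination with pivots $\pm1$ reduces it to $R+X$. Hence $|\det K'|\ge\tau(G_1)$, and $K'$ has corank at most $1$ modulo every prime. The group $\mathbb Z^m/(K')^{\mathrm T}\mathbb Z^m$ is therefore cyclic. If $b$ represents a generator, then the solution $y_0$ of $(K')^{\mathrm T}y_0=b$ has denominator $|\det K'|$. Changing the representative, we may assume that $y_0\in[0,1)^m$.

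Finally, apply the construction of Goemans and Pan [8]. If $M_i'$ has $k_i$ columns, take $V=\{0,\dots,k_1\}\times\{0,\dots,k_2\}$. Each row of $K'$ becomes an arc. Its tail records the positions of the entries $1$ in the two blocks, and its head records those of the entries $-1$, with $0$ for a missing entry.

Let $\mathcal C_i$ consist of the $k_i$ disjoint sets obtained by fixing a nonzero $i$th coordinate, and let $f_i$ take the corresponding values of $b$. Add arcs to make the digraph weakly connected, and put $\ell=\mathbf 0$ and $u=\mathbf 1$. Extend $y_0$ by zero on the added arcs. The resulting vector is feasible. It is determined by the $m$ set constraints and the lower bounds on the added arcs, all of which are tight. So it is an extreme point, and

$$q_{(2k+1)n+o(n)}\ge\tau(G_1).$$

As $k,n\to\infty$, we have $\log\tau(G_1)/((k+1)n)\to2\log\beta$ [5]. Since $q_m$ is nondecreasing, letting $n\to\infty$ and then $k\to\infty$ gives $\liminf_m q_m^{1/m}\ge\beta$. □

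*Remark.* The idea behind Theorem 4 is easiest to see when both graphs are $4$-regular. Such graphs can have $(\sqrt{27/8}+o(1))^m$ spanning trees when their girth is large [9], and $\sqrt{27/8}=1.8371\ldots$. Bounding $\tau(G_1)$ and $\tau(G_2)$ separately therefore cannot improve much on Theorem 2, and one must use how the two graphs interact.

Each vertex causes one of two losses. If it is closed, it forces a $4$-cycle in the other graph, which costs about $2/81$ in the exponent of $\det(G_1,G_2)^2$. If it is open, the two cut spaces are not orthogonal there, which costs at least $1/40$. The smaller loss leads to the base $\sqrt{27/8}\,e^{-1/81}\approx1.8146$. The rest of the proof shows that other degrees cannot raise this above $1.815$.

At the other end of the range, no pair of size at most $5$ is reduced, so Lemma 6 gives $\Delta_2\le2$ and $\Delta_3\le3$. Every counterexample to Abdi's conjecture therefore needs at least three non-integral coordinates at the offending extreme point, and Theorem 1 holds with equality.
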